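# A Sharp Computational Threshold for Bayesian Variable Selection with the Product Inverse Moment Prior in Nearly Orthogonal Logistic and Poisson Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variable selection with the product inverse moment prior is carried out in practice by Laplace approximation and local search. We ask when this posterior can be computed in polynomial time. We consider logistic regression with a known nonzero intercept and Poisson regression with a known intercept. The covariates are bounded and nearly orthogonal, and the responses are drawn from the model. The prior has a given scale $\tau=n^{-\gamma}$ and is uniform on models of size at most $m=n^{\delta}$. For $0<\gamma\le 1/3$ we prove that the threshold is $m^2\tau=1$, in the sense of exponents. If $\delta<\gamma/2$, a local search finds a model whose posterior probability tends to one. This needs no beta-min condition and allows ultrahigh dimension. If $\delta>\gamma/2$, then unless NP = RP no polynomial-time algorithm finds a model within a factor $\exp\{(n\tau)^{1/4}\}$ of the highest posterior probability, even on exactly orthogonal $\pm1$ designs. The same threshold governs the marginal likelihood of a model that contains the true one. When $\tau$ is fixed, both problems are hard for every $\delta>0$.

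*Keywords:* Nonlocal prior; Bayesian variable selection; Generalized linear model; Ultrahigh dimensional; Computational threshold.

*JEL Classification:* C11, C52, C63.

## 1 Introduction

A consistency theorem for Bayesian variable selection describes the exact posterior, whereas a user sees the output of an algorithm. With nonlocal priors in a generalized linear model (GLM), two approximations separate these objects. Each marginal likelihood is replaced by a Laplace approximation, and the highest posterior probability model (HPPM) is replaced by the best model that a local search visits.

Nonlocal priors were introduced by [9] and applied to regression by [10]. Under the product inverse moment (piMOM) prior, the nonzero coefficients are independent with density

$$f(b)=\frac{\tau^{r/2}}{\Gamma(r/2)}\,|b|^{-(r+1)}\exp(-\tau/b^2),\qquad r,\tau>0. \tag{1}$$

This density vanishes rapidly at zero, which removes spurious covariates quickly. It also gives the posterior a mode in every orthant; see [17].

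For linear models with $p\gg n$, [18] proved selection consistency and proposed the local search S5. For GLMs, [15] used (1) with binary responses, [20] placed a hyperprior on $\tau$, and [3] studied hierarchical moment priors. Our starting point is [8], which set two goals for inverse moment priors in ultrahigh-dimensional GLMs: consistency and efficient exploration of the posterior. For the second goal, [8] combines a cap on the model size, a Laplace approximation and S5, and takes the Laplace error to be $O(n^{-1})$.

Existing guarantees do not settle whether that goal can be reached. For GLMs, [1] and [12] justify Laplace approximations under local priors. For Gaussian linear models, [21] proved rapid mixing when each coefficient is either large or negligible. Samplers that need no such separation were given by [13] and [11], for linear models with spike-and-slab priors and random designs. On the negative side, the hardness results for sparse regression of [14] and [22] rely on correlated columns, and the sharp threshold of [4] concerns quadratic interactions in Ising models.

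To our knowledge, no matching algorithm and lower bound were known for a nonlocal prior in a GLM with data drawn from the model. We prove such a pair for nearly orthogonal logistic and Poisson regression with a known intercept and a given scale $\tau=n^{-\gamma}$, $0<\gamma\le1/3$. Below the threshold, local search succeeds wherever the true coefficients lie relative to the inclusion boundary. Above it, every polynomial-time method fails on some exactly orthogonal design, unless NP = RP. For logistic regression the lower bound needs a nonzero intercept. With Gaussian responses of known variance and an orthogonal design, the likelihood factorizes and both problems are trivial. The obstruction found here comes from the skewness of the response.

Section 2 describes the model and the two computational problems. Section 3 gives the conditions and theorems, Section 4 the algorithms, and Section 5 the conclusions. The proofs are in the Appendix.

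## 2 Problem modeling

### 2.1 Methodology

Let $X$ be a nonrandom $n\times p$ matrix with rows $x_i^\top$. The responses are independent, with log likelihood

$$\ell(\beta)=\sum_{i=1}^n\{y_i\eta_i-B(\eta_i)\},\qquad \eta_i=\eta_0+x_i^\top\beta. \tag{2}$$

Here $B(\eta)=\log(1+e^\eta)$ or $B(\eta)=e^\eta$. The intercept $\eta_0$ and the order $r$ are fixed, known rational numbers. The data are generated from $\beta^*$, whose support $\mathbf t$ is the true model.

As in [18] and [8], the model prior is $\pi(\mathbf k)\propto 1(|\mathbf k|\le m)$. Hence

$$Z_{\mathbf k}=\int e^{\ell(\beta_{\mathbf k})}\prod_{j\in\mathbf k}f(\beta_j)\,d\beta_{\mathbf k},\qquad \pi(\mathbf k\mid y)\propto Z_{\mathbf k}\,1(|\mathbf k|\le m). \tag{3}$$

We treat $\tau$ as given, as the Appendix of [8] does. For columns of equal norm, the diagonal Fisher information scaling used there can be absorbed into $\tau$. Throughout,

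$$\tau=n^{-\gamma+o(1)},\qquad m=n^{\delta+o(1)},$$

where $\tau$ is rational, $m$ is an integer, and both are computable in time polynomial in $n$. Put

$$\kappa=(\tau/n)^{1/4},\qquad \lambda=n\kappa^2=\tau/\kappa^2=(n\tau)^{1/2}. \tag{4}$$

The prior suppresses coefficients much smaller than $\kappa$, and it charges about $\lambda$ on the log scale for a spurious covariate.

The **selection problem** is to find the HPPM. The **integration problem** is to approximate $Z_{\mathbf k}$ for a given nonrandom model $\mathbf k\supseteq\mathbf t$ with $|\mathbf k|\le m$.

## 3 Theoretical properties

Write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $E_n$ for the average over the rows of $X$. The unit Fisher information is

$$I(\beta)=E_n\{B''(\eta_0+x^\top\beta)\,xx^\top\},\qquad I^*=I(\beta^*).$$

The following conditions involve a fixed constant $K\ge1$.

**Condition (A1):** $|\mathbf t|\le m$ and $\log p\le\lambda/\log n$.

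This allows $\log p=n^\alpha$ for every $\alpha<(1-\gamma)/2$.

**Condition (A2):** $\max_{i,j}|x_{ij}|\le1$ and $\max_i|x_i^\top\beta^*|\le K$.

**Condition (A3):** For $|\mathbf k|\le2m$, the eigenvalues of $X_{\mathbf k}^\top X_{\mathbf k}/n$ lie in $[K^{-1},K]$.

**Condition (A4) (Near orthogonality):** For $j\ne l$,

$$|I^*_{jl}|\le K\{\kappa+\min(|\beta_j^*|,|\beta_l^*|)\}.$$

There is no lower bound on the nonzero coefficients, and covariates with large coefficients may be strongly correlated.

As an example, let the entries of $X$ be independent, centered and bounded by one, with variances bounded below. Suppose that $|\beta^*|_1=O(1)$, that (A1) holds and that $m\kappa\to0$. Then (A2)–(A4) hold for some $K$ with probability tending to one. Indeed, independence gives $|EI^*_{jl}|\le C\min(|\beta_j^*|,|\beta_l^*|)$. By Hoeffding's inequality, all entries of $I^*$ and $X^\top X/n$ are within $o(\kappa)$ of their means. Condition (A3) then follows from diagonal dominance.

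**Theorem 1 (Local search theorem).** *Suppose that*

$$0<\delta<\min\{\gamma/2,\ (1-\gamma)/4\}.$$

*The polynomial-time algorithms of Section 4 have the following properties, uniformly over all $(X,\beta^*)$ satisfying (A1)–(A4).*

*(i) Algorithm 1 returns a model $\hat{\mathbf k}$ with $\pi(\hat{\mathbf k}\mid y)\to1$ in probability. With probability tending to one, $\hat{\mathbf k}$ is the HPPM and, for a constant $C$,*

$$\{j:|\beta_j^*|\ge C\kappa\}\subseteq\hat{\mathbf k}\subseteq\mathbf t.$$

*(ii) For every nonrandom $\mathbf k\supseteq\mathbf t$ with $|\mathbf k|\le m$, Algorithm 2 returns $\tilde Z_{\mathbf k}$ with $\tilde Z_{\mathbf k}/Z_{\mathbf k}\to1$ in probability.*

Part (i) is not a consequence of selection consistency. All the true coefficients may lie on the inclusion boundary, and then $\hat{\mathbf k}$ is a random subset of $\mathbf t$.

**Theorem 2 (Hardness theorem).** *Suppose that $-1<\gamma<1$, $\delta>\max\{\gamma/2,0\}$ and $B'''(\eta_0)\ne0$. Consider only pairs $(X,\beta^*)$ that satisfy (A1)–(A4) and*

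$$X\in\{-1,1\}^{n\times p},\qquad X^\top X=nI_p,\qquad p\le m.$$

*Unless NP = RP, no randomized polynomial-time algorithm performs either of the following tasks with probability at least $2/3$, for all such pairs and all large $n$.*

*(i) Return a model $\mathbf k$ with $\pi(\mathbf k\mid y)\ge e^{-\sqrt\lambda}\max_{\mathbf j}\pi(\mathbf j\mid y)$.*

*(ii) When $\beta^*=0$, approximate $Z_{\{1,\dots,p\}}$ within a factor $e^{\sqrt\lambda}$.*

*The probability is over the algorithm and over $y$ drawn from the model.*

The condition $B'''(\eta_0)\ne0$ always holds for Poisson regression. For logistic regression it means $\eta_0\ne0$. Since $\gamma/2\le(1-\gamma)/4$ when $\gamma\le1/3$, the two theorems meet.

**Corollary (Sharp threshold).** *Let $0<\gamma\le1/3$ and $B'''(\eta_0)\ne0$, and assume NP $\ne$ RP. Under (A1)–(A4), both problems are solvable in polynomial time, in the sense of Theorem 1, if $\delta<\gamma/2$. Neither is if $\delta>\gamma/2$.*

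The threshold has a simple explanation. Changing one coefficient by order $\kappa$ changes the noise term of the log likelihood by order $\sqrt n\,\kappa$. For a bounded orthogonal design, the cubic term can be as large as $n\kappa^3m^2$, or $n\kappa^3m$ per coordinate. The ratio of interaction to noise is therefore $m\sqrt\tau$.

A fixed $\tau$ has $\gamma=0$, so every polynomially growing cap is in the hard range. In that setting, Theorem 2(ii) excludes, unless NP = RP, any polynomial-time Laplace approximation with uniform relative error $O(n^{-1})$. This does not conflict with consistency under a beta-min condition. The hard selection instances have coefficients of order $\kappa$, and the hard integrals belong to overfitted models.

## 4 Computational Strategy

Let $\rho(b)=\tau/b^2$ for $b\ne0$ and $\rho(0)=0$, and put

$$\Phi(\beta)=\ell(\beta)-\sum_j\rho(\beta_j).$$

A vector is *admissible* for the selection problem if it has at most $m$ nonzero entries. It is admissible for the integration problem if its support is exactly $\mathbf k$. The function $\Phi$ is concave on every open orthant of every model.

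### 4.1 Searching the model space

Like S5, the search adds or deletes one covariate at a time. It evaluates no marginal likelihoods.

**Algorithm 1**

1. Maximize $\ell(\beta)-n\kappa|\beta|_1$ over $|\beta|_1\le n$, to additive accuracy one.
2. Keep the $m$ entries of largest absolute value. Move each retained nonzero entry away from zero by $\kappa$.
3. Find, to accuracy $1/4$, the admissible change of one coordinate that increases $\Phi$ the most. The new value may be $0$ or any $b$ with $1/n\le|b|\le\log n$.
4. If the computed gain is at least one, make the change and return to step 3. Otherwise, or after $n$ changes, output the current support.

Step 3 needs two one-dimensional concave maximizations per covariate.

### 4.2 Computing the marginal likelihood

**Algorithm 2**

1. Run Algorithm 1 on the columns in $\mathbf k$, with admissibility as in the integration problem. In step 2, replace any zero entry in $\mathbf k$ by $\kappa$. Sign changes are allowed in step 3.
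2. Maximize $\Phi$ on the orthant of the final vector. Call the maximizer $\tilde\beta$, and put $H=-\nabla^2\Phi(\tilde\beta)$.
3. Output

$$\tilde Z_{\mathbf k}=(2\pi)^{|\mathbf k|/2}(\det H)^{-1/2}e^{\ell(\tilde\beta)}\prod_{j\in\mathbf k}f(\tilde\beta_j).$$

## 5 Conclusion

The scale and the size cap are usually chosen on statistical grounds. Under (A1)–(A4) they also decide whether the posterior can be computed. In the setting of the Corollary, local search works up to $m\approx\tau^{-1/2}$, and no polynomial-time method has a uniform guarantee at a larger exponent.

Several cases remain open. For $1/3<\gamma<1$, the theorems leave the range $(1-\gamma)/4\le\delta\le\gamma/2$ undecided. We have not treated the critical exponent itself, an intercept with a flat prior, or a hyperprior on $\tau$. The lower bound is worst-case in the design, so particular random designs may remain tractable beyond the threshold.

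## 6 Appendix

The letters $c,C$ denote positive constants that do not depend on $n$ or on the instance.

### 6.1 Uniqueness of approximate local maxima

The use of random linear terms to isolate an optimum is familiar from smoothed analysis [2]. We need a stronger conclusion, which excludes all other local maxima. We use Harris's inequality [6]: under a product measure on $\mathbb R^d$, an increasing event and a decreasing event are negatively correlated.

For $\sigma\in\{0,1\}^W$ and $Q\subseteq W$, let $\sigma^Q$ denote $\sigma$ with the coordinates in $Q$ flipped.

**Lemma 1.** *Let $|W|\le m$ and*

$$\Psi(\sigma)=\sum_{j\in W}v_j\zeta_j\sigma_j+G(\sigma),\qquad g_j(\sigma)=\Psi(\sigma)-\Psi(\sigma^{\{j\}}),$$

*where the $\zeta_j$ are independent standard normal variables, and $G$ and $v_j\ge1$ are nonrandom. Suppose that for each $\sigma$ there is a nonrandom symmetric matrix $A(\sigma)$ with nonnegative entries such that*

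$$g_j(\sigma)+g_j(\sigma^Q)\le\sum_{l\in Q}A_{jl}(\sigma)\qquad(j\in Q\subseteq W).$$

*Suppose also that its diagonal entries are at most $a$ and its rows have Euclidean norm at most $a\sqrt m$. Then for every $T>0$, exactly one $\sigma$ satisfies $g_j(\sigma)\ge-a$ for all $j$, outside an event of probability at most*

$$2me^{-T^2/2}+\sum_{q\ge1}\{2e(T+1)am\}^q.$$

*Proof.* The maximizer $\hat\sigma$ of $\Psi$ is almost surely unique and has the stated property. Let $A'$ be $A$ with $a$ added to every entry, and put $\alpha=2am$. The row sums, the trace and the Frobenius norm of $A'$ are at most $\alpha$. If $\hat\sigma^Q$ also has the property for some $Q\ne\emptyset$, then

$$g_j(\hat\sigma)\le\sum_{l\in Q}A'_{jl}(\hat\sigma)\quad\text{for all }j\in Q. \tag{5}$$

Fix $\sigma$ and set $Y_j=(2\sigma_j-1)\zeta_j$. Then $g_j(\sigma)=v_j(Y_j-\theta_j)$ with $\theta_j$ nonrandom. The event $\{\hat\sigma=\sigma\}$ is increasing in $Y$ and is contained in $\{Y_j\ge\theta_j\text{ for all }j\}$. If some $\theta_j>T$, this event implies $\max_j|\zeta_j|>T$. All such $\sigma$ together contribute probability at most $2me^{-T^2/2}$.

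Otherwise, condition on $\{Y_j\ge\theta_j\text{ for all }j\}$. The $Y_j$ remain independent, and their conditional densities are at most $T+1$ by the Mills ratio bound. Harris's inequality gives

$$\Pr\{\hat\sigma=\sigma\text{ and (5)}\}\le\Pr(\hat\sigma=\sigma)\,(T+1)^{|Q|}\prod_{j\in Q}\sum_{l\in Q}A'_{jl}(\sigma).$$

Expanding the product,

$$\sum_{|Q|=q}\prod_{j\in Q}\sum_{l\in Q}A'_{jl}\le\frac1{q!}\sum_{\phi:[q]\to[q]}\ \sum_{j_1,\dots,j_q\in W}\ \prod_{i=1}^qA'_{j_i\,j_{\phi(i)}}.$$

For a fixed $\phi$, repeatedly sum out an index to which no remaining index points. Each such sum costs at most $\alpha$. What remains is a union of disjoint cycles, and a cycle of length $s$ contributes $\operatorname{tr}(A'^s)\le\alpha^s$. The display is therefore at most $q^q\alpha^q/q!\le(e\alpha)^q$. Summing over $q$ and $\sigma$ proves the lemma. □

### 6.2 Proof of Theorem 1

We treat the two problems together. Put $J=\mathbf t$ for selection and $J=\mathbf k$ for integration. In the second case, "posterior" means the posterior within model $\mathbf k$. Put $L=\log^2n$ and $d_j=I^*_{jj}\asymp1$.

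The assumption on $\delta$ implies $\delta<1/6$. It also implies that, for some $\varepsilon>0$,

$$m\sqrt\tau,\quad \frac m{\sqrt\lambda},\quad m^2\kappa=m\sqrt\tau\cdot\frac m{\sqrt\lambda},\quad \frac{m^{5/2}}{\sqrt n}\quad\text{are all }O(n^{-3\varepsilon}). \tag{6}$$

In particular, $n\kappa^2m=\sqrt n\,m\sqrt\tau=o(\sqrt n)$.

Let $\xi=n^{-1/2}\nabla\ell(\beta^*)$. By Bernstein's inequality and (A1), with probability tending to one,

$$\max_j|\xi_j|\le C\sqrt{\log(np)}=o(\sqrt\lambda),\qquad\max_{j\in J}|\xi_j|\le\log n.$$

We work on this event. With $\Delta=\beta-\beta^*$, write

$$\ell(\beta)-\ell(\beta^*)=\sqrt n\,\xi^\top\Delta-nD(\beta),$$

where $D$ is nonrandom and has Hessian $I(\beta)$.

Conditions (A2) and (A3) give $|\beta^*|\le C$. The linear predictors are bounded whenever $|\Delta|_1\le C$. If in addition $\Delta$ has at most $2m$ nonzero entries, Taylor's theorem gives

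$$D(\beta)\asymp|\Delta|^2,\qquad\partial_j\ell(\beta)=\sqrt n\,\xi_j-n(I^*\Delta)_j+O(n|\Delta|^2). \tag{7}$$

For $\beta,\beta'$ supported in $J$ and within $\ell_1$ distance one of $\beta^*$, we also have

$$\Big(\sum_{l\in J}|I_{jl}(\beta)-I_{jl}(\beta')|^2\Big)^{1/2}\le C|\beta-\beta'|. \tag{8}$$

To see this, pair the row with a unit vector $u$ supported in $J$. The result is at most $CE_n\{|x^\top(\beta-\beta')|\,|x^\top u|\}$. Now apply the Cauchy–Schwarz inequality and (A3).

**Step 1: Localization.** Let $R=C_1\kappa\sqrt m$, and let $\Omega$ be the set of admissible vectors with $|\Delta|\le R$. For $2m$-sparse $\Delta$, the noise term is $o(n\kappa\sqrt m)|\Delta|$. By (7) on the sphere $|\Delta|=R$ and concavity along rays,

$$\ell(\beta)-\ell(\beta^*)\le-cC_1^2m\lambda\quad\text{for admissible }\beta\notin\Omega. \tag{9}$$

Move every coordinate of $\beta^*$ in $J$ away from zero by $\kappa$, and integrate over a cube of side $1/n$ around that point. This gives $Z_J\ge\exp\{\ell(\beta^*)-Cm\lambda\}$. There are at most $(p+1)^m=e^{o(m\lambda)}$ models. For large $C_1$, the posterior probability of $\Omega$ therefore tends to one.

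The algorithm also stays in $\Omega$, by the usual lasso argument [19], as follows. Conditions (A3) and (A4) give

$$\Delta^\top I^*\Delta\ge c|\Delta|^2-K\kappa|\Delta|_1^2\quad\text{for every }\Delta.$$

Also, $D(\beta)\ge c\Delta^\top I^*\Delta$ when $|\Delta|_1\le1$, and $|\beta|_1-|\beta^*|_1\ge|\Delta|_1-2\sqrt m|\Delta|$. Hence, for $|\Delta|_1\le c_0$ with $c_0$ small, the lasso objective at $\beta$ minus its value at $\beta^*$ is at most

$$-n\kappa|\Delta|_1/4-cn|\Delta|^2+Cm\lambda.$$

This is below $-1$ on $|\Delta|_1=c_0$. By concavity, the vector found in step 1 of the algorithm has $|\Delta|_1<c_0$, and so $|\Delta|\le C\kappa\sqrt m$.

Step 2 of the algorithm preserves this bound up to a constant and makes the penalty at most $m\lambda$. The search thus starts with $\Phi\ge\ell(\beta^*)-Cm\lambda$. For large $C_1$, (9) keeps every iterate in $\Omega$. Since $\Phi\le\ell(\beta^*)+Cm\lambda$ there, the search stops after $O(m\lambda)=o(n)$ changes.

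**Step 2: One coordinate at a time.** Fix the other coordinates $\beta_{-j}$ of an admissible vector, with $|\beta_{-j}-\beta^*_{-j}|\le R$. Put $h(b)=\ell(\beta_{-j},b)$. This function is concave, and $-h''\asymp n$ on bounded intervals.

*Coordinates outside $J$.* These occur only in selection. By (7) and (A4), $h'(0)=o(n\kappa)$. Thus $h(b)-h(0)\le-c\lambda$ for $|b|\ge\kappa$. For $0<|b|<\kappa$ we have $h(b)-h(0)\le o(\lambda)$ and $\rho(b)\ge\lambda$.

Deleting such a coordinate therefore gains at least $c\lambda$, and its conditional posterior odds of inclusion are at most $e^{-c\lambda}$. It follows that the final vector of the search is supported in $J$. Since $pe^{-c\lambda}\to0$, so is a posterior draw, with probability tending to one.

From now on assume that $\beta_{-j}$ is supported in $J$ and that $j\in J$, so the size cap does not restrict coordinate $j$. Call an admissible value $b$ *nearly optimal* if $h(b)-\rho(b)$ is within $L$ of its maximum over admissible values. Let $\hat b$ maximize $h$. For a large constant $C_2$, split $J$ into

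$$S=\{j\in J:|\beta_j^*|\ge C_2\kappa\},\qquad W=J\setminus S.$$

We will use the following observation. If $b$ is nearly optimal and $c\kappa\le|b|\le C$, then

$$|h'(b)-\rho'(b)|\le C\sqrt n\log n. \tag{10}$$

Otherwise a step of length $\log n/\sqrt n=o(\kappa)$ would gain more than $L$, because the second derivative is $O(n)$ there.

*Coordinates in $S$.* Here $h'(\beta_j^*)=o(n|\beta_j^*|)$, so $\hat b=\beta_j^*\{1+o(1)\}$. A nearly optimal $b$ has $h(\hat b)-h(b)\le\rho(\hat b)+L\le2\lambda$. Thus $|b-\hat b|\le C\kappa$, with $C$ independent of $C_2$. For large $C_2$, $b$ has the sign of $\beta_j^*$, $|b|\ge\kappa$, and (10) holds.

*Coordinates in $W$.* For $|b|\le C\kappa$, equations (6) and (7) and (A4) give

$$h'(b)=-nd_j(b-\beta_j^*)+O(\sqrt n\log n). \tag{11}$$

In particular $|\hat b|\le C\kappa$. Compare a nearly optimal $b$ with $\hat b$ moved away from zero by $\kappa$. This gives $h(\hat b)-h(b)+\rho(b)\le C\lambda$, so $b=0$ or $|b|\asymp\kappa$.

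The nonrandom function $-nd_j(b-\beta_j^*)^2/2-\rho(b)$ is $nd_j$-strongly concave on each open half-line. Its two maximizers have absolute value of order $\kappa$. By (10) and (11), a nonzero nearly optimal $b$ lies within $C\log n/\sqrt n$ of one of them.

In selection, $\beta_j^*\ne0$, and the half-line opposite to $\beta_j^*$ is excluded. Indeed, on that half-line (11) gives

$$h(b)-\rho(b)-h(0)\le-nd_jb^2/2-\tau/b^2+o(\lambda)\le-c\lambda.$$

In integration, zero is excluded. In both problems, then, each $j\in W$ has two nonrandom candidate values $a_j^0<a_j^1$, with $w_j=a_j^1-a_j^0\asymp\kappa$.

**Step 3: Posterior draws are stable.** Call $\beta\in\Omega$ *stable* if it is supported in $J$ and each $\beta_j$, $j\in J$, is nearly optimal given the others. By Step 2, the maximizers of $h-\rho$ lie in the range searched by the algorithm. The final vector of the search is therefore stable.

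The conditional posterior of $\beta_j$ is proportional to $e^{h(b)-\rho(b)}\nu(db)$. Here $\nu$ has density $\tau^{r/2}|b|^{-r-1}/\Gamma(r/2)$, together with a unit mass at zero in the selection problem. Let $h_*$ be the maximum of $h-\rho$ over admissible values.

The normalizing constant is at least $n^{-C}e^{h_*}$. This follows by using the atom, or an interval of length $n^{-1/2}$ at a nonzero maximizer. The set $\{0\}\cup\{|b|\ge1/n\}$ has $\nu$-measure at most $n^C$. On $0<|b|<1/n$ we have $h(b)\le h_*+Cn$, and this set has prior mass at most $Ce^{-\tau n^2/2}$, where $\tau n^2=n\lambda^2$.

The conditional probability that $\beta_j$ is not nearly optimal is thus at most $n^Ce^{-L}$. A union bound over $J$ shows that the posterior probability of the stable set tends to one.

**Step 4: Reduction to a cube.** Let $b_S$ maximize the nonrandom function

$$\Gamma_S(b)=-\frac n2(b-\beta_S^*)^\top I^*_{SS}(b-\beta_S^*)-\sum_{j\in S}\rho(b_j)$$

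on the open orthant containing $\beta^*_S$. Comparison with $\beta_S^*$ gives $|b_S-\beta_S^*|\le C\kappa\sqrt m$.

At a stable $\beta$, every entry of $\nabla\Gamma_S(\beta_S)$ is $O(\sqrt n\log n)$. This follows from (7) and (10), since $|I^*_{jl}|\le C\kappa$ for $j\in S$ and $l\in W$. Strong concavity gives $|\beta_S-b_S|\le C\sqrt{m/n}\log n$.

For $\sigma\in\{0,1\}^W$, let $b^\sigma$ equal $b_S$ on $S$, $a_j^{\sigma_j}$ at $j\in W$, and zero elsewhere. Each stable $\beta$ has a *pattern* $\sigma$ such that $\beta$ and $b^\sigma$ have the same support and signs, and

$$|\beta-b^\sigma|\le C\sqrt{m/n}\,\log n=o(\kappa). \tag{12}$$

For $j\in W$, (A4) and (8) imply

$$\Big(\sum_{l\in J\setminus\{j\}}I_{jl}(b^\sigma)^2\Big)^{1/2}\le C\kappa\sqrt m. \tag{13}$$

Define the increment $\varphi_j(u)=\Phi(u_{-j},a_j^1)-\Phi(u_{-j},a_j^0)$. The difference of two such increments is an integral of mixed second derivatives of $\ell$ over a rectangle. By (8), for $u$ supported in $J$ with $|u-b^\sigma|\le C\kappa\sqrt m$,

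$$|\varphi_j(u)-\varphi_j(b^\sigma)|\le Cn\kappa\Big\{\sum_{l\ne j}|I_{jl}(b^\sigma)|\,|u_l-b_l^\sigma|+(\kappa+|u-b^\sigma|)\,|u-b^\sigma|\Big\}. \tag{14}$$

Let $\beta$ be stable with pattern $\sigma$. Moving $\beta_j$ to $a_j^{\sigma_j}$ changes $\Phi$ by $O(L)$, by (10). Moving it instead to the other candidate gains at most $L$. By (12)–(14), replacing $\beta_{-j}$ by $b^\sigma_{-j}$ changes the increment by $O(m\sqrt\tau\log n)=o(1)$. Consequently,

$$\Phi(b^\sigma)-\Phi(b^{\sigma^{\{j\}}})\ge-CL\qquad(j\in W). \tag{15}$$

**Step 5: There is only one pattern.** We first couple $\xi_W$ to independent normal variables, using the standard Stein argument [5, 16].

Let $V=I^*_{WW}$ and $Y=V^{-1/2}\xi_W$. The vector $Y$ has identity covariance. It is a sum of independent centered vectors whose third absolute moments sum to $O(m^{3/2}/\sqrt n)$. Let $T_s$ be the Ornstein–Uhlenbeck semigroup, with generator $\mathcal L$. For a 1-Lipschitz $\psi$, Gaussian integration by parts gives

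$$\|\nabla^3T_s\psi\|_{\rm op}\le Ce^{-3s}/(1-e^{-2s}).$$

Taylor expansion with one summand removed bounds $|E\mathcal LT_s\psi(Y)|$ by $Cm^{3/2}n^{-1/2}$ times this quantity. Integrate over $s\ge1/n$, and use $E|T_{1/n}\psi(Y)-\psi(Y)|\le C\sqrt{m/n}$. The 1-Wasserstein distance from $Y$ to the standard normal law is therefore $O(m^{3/2}n^{-1/2}\log n)$.

By (A4), $V$ is within $Cm\kappa$ of its diagonal in Frobenius norm. The same holds for their square roots, because the eigenvalues are bounded below. By (6) and Markov's inequality, there is a coupling with independent standard normal $\zeta_j$ such that, with probability tending to one,

$$\max_{j\in W}|\xi_j-\sqrt{d_j}\,\zeta_j|\le n^{-\varepsilon}/m. \tag{16}$$

Now define

$$\Psi(\sigma)=\frac1{c_1\sqrt\lambda}\Big\{\sum_{j\in W}\sqrt{nd_j}\,w_j\zeta_j\sigma_j-nD(b^\sigma)-\sum_j\rho(b_j^\sigma)\Big\},$$

where $c_1$ is small enough that every coefficient of $\zeta_j\sigma_j$ is at least one. Up to a term free of $\sigma$, the expression in braces is $\Phi(b^\sigma)$ with $\xi_j$ replaced by $\sqrt{d_j}\zeta_j$.

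The noise cancels in $g_j(\sigma)+g_j(\sigma^Q)$ for $j\in Q$. Apply (14) with $u=b^{\sigma^Q}$, for which $|u-b^\sigma|\le C\kappa\sqrt{|Q|}$. The inequality required in Lemma 1 then holds with

$$A_{jl}(\sigma)=C\sqrt\lambda\,\{|I_{jl}(b^\sigma)|\,1(j\ne l)+\kappa\}.$$

Since $\sqrt\lambda\,\kappa=\sqrt\tau$, (13) gives the diagonal and row bounds of the lemma with

$$a=C\big(\sqrt\tau+L/\sqrt\lambda+n^{-\varepsilon}/m\big).$$

By (15) and (16), every stable pattern has $g_j(\sigma)\ge-a$ for all $j$. Moreover, $am=O(n^{-\varepsilon})$. Lemma 1 with $T=\log n$ shows that, with probability tending to one, all stable vectors have the same pattern.

They therefore share one support, which contains $S$. The final vector of the search is stable, and the stable set has posterior probability tending to one. This proves (i).

**Step 6: The integral.** In the integration problem, $\Phi$ attains its maximum, and any maximizer is stable. By Step 5 it lies in the orthant found by the search, so it equals $\tilde\beta$.

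By (12), all stable vectors lie in a ball $\mathcal B$ around $\tilde\beta$ of radius $C\sqrt{m/n}\log n=o(\kappa)$. This ball lies inside the orthant and contributes $\{1-o(1)\}Z_{\mathbf k}$. On it, the logarithm of $\prod_j|\beta_j|^{-r-1}$ varies by $O(m\log n/\sqrt\lambda)=o(1)$.

Put $u=\beta-\tilde\beta$ and $\mathcal R(u)=\Phi(\beta)-\Phi(\tilde\beta)+u^\top Hu/2$. On $\mathcal B$ we have $|\rho'''|\le Cn/\kappa$, so

$$|\mathcal R(u)|\le Cn\Big(|u|_1|u|^2+\kappa^{-1}\sum_j|u_j|^3\Big),\qquad|\nabla\mathcal R(u)|\le Cn|u|^2/\kappa=o(\sqrt n).$$

Let $u\sim N(0,H^{-1})$, and note that $H\succeq cnI$. The ball has probability tending to one, and on it $\mathcal R(u)=O_P(m^2/\sqrt n+m/\sqrt\lambda)=o_P(1)$.

Extend $\mathcal R$ outside the ball with the same Lipschitz constant. By Gaussian concentration, the extension is sub-Gaussian about its mean with variance parameter $o(1)$. Its mean must therefore tend to zero, and $E\{e^{\mathcal R}1_{\mathcal B}\}\to1$. This proves (ii). □

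### 6.3 Proof of Theorem 2

We use the following theorem of Håstad [7]. Consider $M'$ equations $s_as_bs_c=\epsilon_e$ in variables $s\in\{-1,1\}^M$, where each equation $e=(a,b,c)$ involves three distinct variables. Put

$$F(s)=\frac1{M'}\sum_{e=(a,b,c)}\epsilon_es_as_bs_c,\qquad\mathrm{OPT}=\max_sF(s).$$

It is NP-hard to distinguish $\mathrm{OPT}\ge0.9$ from $\mathrm{OPT}\le0.1$.

By adding unused variables, we may assume that $M\ge M'$ and that $M$ is large. Since $F$ is multilinear, its maximum on $[-1,1]^M$ is also $\mathrm{OPT}$. Put $v=B''(\eta_0)$ and $w=B'''(\eta_0)$.

**Step 1: The design.** Each variable is represented by a block of covariates, as is common in reductions for spin systems [4]. Here the equations are stored in the third moments of the design.

Let $n/M'$ be a power of two in $[M^A,2M^A)$, where $A$ is a large constant. Let $N$ be the least power of two with $N\ge M^2\max(1,\tau^{-1/2})$, and put $p=MN$. Note that $\kappa\tau^{-1/2}=\lambda^{-1/2}$. The assumptions on $\gamma$ and $\delta$ allow us to choose $A$ so that

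$$p\le m,\qquad16M'N^2\text{ divides }n,\qquad\kappa pM^2\to0. \tag{17}$$

Let $\mathsf H$ be the $N\times N$ Sylvester–Hadamard matrix, whose first row consists of ones. Generate a row $x$, indexed by $(a,i)\in[M]\times[N]$, from the following independent uniform choices.

1. Choose an equation $e=(a,b,c)$. Choose $(u_a,u_b,u_c)$ among the four sign solutions of $u_au_bu_c=-\operatorname{sign}(w)\epsilon_e$.
2. Fill the other coordinates of $u\in\{-1,1\}^M$ with the first $M-3$ entries of a random row of $\mathsf H$, multiplied by a common random sign.
3. Choose $\omega\in[N]$ and another random sign. If $\omega\ne1$, multiply $u$ by that sign.
4. Set $x_{ai}=u_a\mathsf H_{\omega i}$.

There are $16M'N^2$ equally likely outcomes. Let $X$ list each of them equally often. Given $\omega$, the vector $u$ has mean zero and identity covariance. Therefore $X^\top X=nI_p$.

Given $\omega\ne1$, all third moments of $u$ vanish. Given $\omega=1$, we have $E(u^\top z)^3=-6\operatorname{sign}(w)F(z)$. Write $\bar\theta_a=N^{-1}\sum_i\theta_{ai}$ for the block means of $\theta\in\mathbb R^p$. It follows that

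$$\mathcal C(\theta):=E_n(x^\top\theta)^3=-6\operatorname{sign}(w)N^2F(\bar\theta). \tag{18}$$

**Step 2: The true coefficients.** Write $\beta=\kappa\theta$ and $\beta^*=\kappa\theta^*$, and put

$$U_j(z)=\frac v2(z-\theta_j^*)^2+z^{-2}1(z\ne0).$$

For (i), let $\theta_+=(6/v)^{1/4}$. Set $\theta_j^*=2\theta_+/3$ on half of each block and $\theta_j^*=-2\theta_+/3$ on the other half. For $z=\frac32\theta_j^*s\ne0$,

$$U_j(z)-U_j(0)=\frac{(s-1)^2(3s^2+2s+1)}{\theta_+^2s^2}\ge\frac v3\Big(z-\frac32\theta_j^*\Big)^2.$$

Inclusion and exclusion are thus tied at leading order. Let $U_0$ be the common value of the $U_j(0)$. For each model $\mathbf k$, let $T_{\mathbf k}$ consist of the single vector equal to $\frac32\theta^*$ on $\mathbf k$ and zero elsewhere.

For (ii), let $\theta^*=0$, $\theta_1=(2/v)^{1/4}$ and $U_0=\sqrt{2v}$. For $z\ne0$,

$$U_j(z)-U_0=\frac v2\big(|z|-\theta_1^2/|z|\big)^2\ge\frac v2(|z|-\theta_1)^2.$$

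Here $\mathbf k$ is the full model and $T_{\mathbf k}=\{-\theta_1,\theta_1\}^p$.

In both cases, for $\theta$ with support $\mathbf k$,

$$\sum_j\{U_j(\theta_j)-U_0\}\ge\frac v3\operatorname{dist}(\theta,T_{\mathbf k})^2, \tag{19}$$

and the left side vanishes on $T_{\mathbf k}$.

The block means of $\theta^*$ are zero. By (18), $\mathcal C$ and its first two derivatives vanish at $\theta^*$. Expanding $B''$ therefore gives $I^*_{jl}=O(\kappa^2p)=o(\kappa)$ for $j\ne l$. Also, $|x_i^\top\beta^*|\le C\kappa p\to0$ and $p\le n$. Conditions (A1)–(A4) hold with $K=1$ for large $M$.

**Step 3: The marginal likelihood.** Put $\Lambda=\lambda\kappa N^2=\sqrt{\lambda\tau}\,N^2$. The choice of $N$ and (17) give

$$\Lambda\ge\sqrt\lambda\,pM,\qquad\lambda\kappa^2p^3=\Lambda\kappa pM^2=o(\Lambda),\qquad\Lambda=o(\lambda p). \tag{20}$$

With $\xi=n^{-1/2}\nabla\ell(\beta^*)$, Markov's inequality gives $|\xi|\le\sqrt{pM}$ with probability tending to one. We claim that on this event, uniformly over the models under consideration,

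$$\log Z_{\mathbf k}=\ell(\beta^*)-p\lambda U_0+|w|\Lambda\max_{\theta\in T_{\mathbf k}}F(\bar\theta)+o(\Lambda). \tag{21}$$

Consider the ball $|\theta-\theta^*|\le R_0\sqrt p$, where $R_0$ is a constant large enough that $T_{\mathbf k}$ lies well inside it. On this ball,

$$|x^\top\theta|\le Cp,\qquad E_n(x^\top\theta)^4\le Cp^3,\qquad|\mathcal C(\theta)|\le Cp^2,\qquad|\nabla\mathcal C(\theta)|\le Cp^{3/2}.$$

Expand $B$ to third order at $\eta_0$. The noise term is $O(\sqrt\lambda\,p\sqrt M)$, and the fourth-order remainder is $O(\lambda\kappa^2p^3)$. Both are $o(\Lambda)$. Using (18),

$$\ell(\kappa\theta)-\ell(\beta^*)=-\frac{\lambda v}2|\theta-\theta^*|^2+|w|\Lambda F(\bar\theta)+o(\Lambda). \tag{22}$$

On the boundary of the ball, (22) is at most $-vR_0^2\lambda p/4$. By concavity the same bound holds outside. Choose $R_0$ with $vR_0^2/4\ge U_0+1$. Since the prior is a probability measure and $\Lambda=o(\lambda p)$, the exterior contributes a negligible amount to (21).

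The prior density of an included $\theta_j$ is $\lambda^{r/2}|\theta_j|^{-r-1}e^{-\lambda/\theta_j^2}/\Gamma(r/2)$. Its exponential factor combines with the quadratic term of (22) to give $-\lambda\sum_jU_j(\theta_j)$. Integrating over a cube of side $1/n$, in the coordinates of $\mathbf k$, at the best point of $T_{\mathbf k}$ gives the lower bound in (21), because $p\log n=o(\Lambda)$.

For the upper bound, let $d=\operatorname{dist}(\theta,T_{\mathbf k})$. Replacing $\theta$ by its nearest point in $T_{\mathbf k}$ changes the cubic term by at most $C\lambda\kappa p^{3/2}d$. Half of the excess in (19) absorbs this change, since

$$C\lambda\kappa p^{3/2}d-\lambda vd^2/6\le C'\lambda\kappa^2p^3=o(\Lambda).$$

The other half controls the remaining integral, because $\int|z|^{-r-1}e^{-\{U_j(z)-U_0\}}dz\le C$. It contributes at most $O(p\log n)$ to the logarithm. This proves (21).

**Step 4: The reductions.** The design can be constructed in time polynomial in $M$. The responses have bounded, computable means, so they can be simulated in polynomial time with total variation error $o(1)$.

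For (i), write $T_{\mathbf k}=\{\theta^{\mathbf k}\}$ and $s^{\mathbf k}=2\bar\theta^{\mathbf k}/\theta_+$. The vector $s^{\mathbf k}$ is rational and lies in $[-1,1]^M$. Every sign vector is attained, by including exactly the positive half or exactly the negative half of each block. All models have the same prior weight, since $p\le m$.

As $\sqrt\lambda=o(\Lambda)$, (21) shows that a successful output satisfies

$$F(s^{\mathbf k})\ge\mathrm{OPT}-o(1).$$

Every output satisfies $F(s^{\mathbf k})\le\mathrm{OPT}$. Testing whether $F(s^{\mathbf k})>1/2$ therefore decides Håstad's problem.

For (ii), (21) reads

$$\log Z_{\{1,\dots,p\}}=\ell(0)-p\lambda\sqrt{2v}+|w|\theta_1^3\Lambda\{\mathrm{OPT}+o(1)\}.$$

The first two terms and the coefficient of $\mathrm{OPT}$ are computable to the required accuracy in polynomial time. An estimate of the left side with error at most $\sqrt\lambda$ again decides the problem.

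Each reduction succeeds with probability at least $2/3-o(1)$. Either algorithm would thus give NP $\subseteq$ BPP, which implies NP = RP. □

## Bibliography

[1] Rina Foygel Barber, Mathias Drton, and Kean Ming Tan. Laplace approximation in high-dimensional Bayesian regression. arXiv:1503.08337, 2015.

[2] René Beier and Berthold Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4):855–881, 2006.

[3] Xuan Cao and Kyoungjae Lee. Bayesian inference on hierarchical nonlocal priors in generalized linear models. *Bayesian Analysis*, 19(1):99–122, 2024.

[4] Andreas Galanis, Alkis Kalavasis, and Anthimos Vardis Kandiros. On sampling from Ising models with spectral constraints. arXiv:2407.07645, 2024.

[5] Friedrich Götze. On the rate of convergence in the multivariate CLT. *The Annals of Probability*, 19(2):724–739, 1991.

[6] Theodore E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

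[7] Johan Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.

[8] Robabeh Hosseinpour Samim Mamaghani and Farzad Eskandari. Bayesian inference using hyper product inverse moment prior in the ultrahigh-dimensional generalized linear models. *Journal of Mathematics and Modeling in Finance*, 2(2):63–89, 2022.

[9] Valen E. Johnson and David Rossell. On the use of non-local prior densities in Bayesian hypothesis tests. *Journal of the Royal Statistical Society: Series B*, 72(2):143–170, 2010.

[10] Valen E. Johnson and David Rossell. Bayesian model selection in high-dimensional settings. *Journal of the American Statistical Association*, 107(498):649–660, 2012.

[11] Syamantak Kumar, Purnamrita Sarkar, Kevin Tian, and Yusong Zhu. High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873, 2026.

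[12] Jeyong Lee, Minwoo Chae, and Ryan Martin. Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359, 2024.

[13] Andrea Montanari and Yuchen Wu. Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550, 2024.

[14] Balas K. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24(2):227–234, 1995.

[15] Amir Nikooienejad, Wenyi Wang, and Valen E. Johnson. Bayesian variable selection for binary outcomes in high-dimensional genomic studies using non-local priors. *Bioinformatics*, 32(9):1338–1345, 2016.

[16] Martin Raič. A multivariate central limit theorem for Lipschitz and smooth test functions. arXiv:1812.08268, 2018.

[17] David Rossell and Donatello Telesca. Nonlocal priors for high-dimensional estimation. *Journal of the American Statistical Association*, 112(517):254–265, 2017.

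[18] Minsuk Shin, Anirban Bhattacharya, and Valen E. Johnson. Scalable Bayesian variable selection using nonlocal prior densities in ultrahigh-dimensional settings. *Statistica Sinica*, 28(2):1053–1078, 2018.

[19] Sara van de Geer. High-dimensional generalized linear models and the lasso. *The Annals of Statistics*, 36(2):614–645, 2008.

[20] Ho-Hsiang Wu, Marco A. R. Ferreira, Mohamed Elkhouly, and Tieming Ji. Hyper nonlocal priors for variable selection in generalized linear models. *Sankhya A*, 82(1):147–185, 2020.

[21] Yun Yang, Martin J. Wainwright, and Michael I. Jordan. On the computational complexity of high-dimensional Bayesian variable selection. *The Annals of Statistics*, 44(6):2497–2532, 2016.

[22] Yuchen Zhang, Martin J. Wainwright, and Michael I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Proceedings of the 27th Conference on Learning Theory*, pages 921–948, 2014.
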